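# DECODING A VECTOR THROUGH RELU ACTIVATION: THE SAMPLE COST OF REUSING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oymak and Asif showed that centered gradient descent decodes $w^\star\in[-\Theta,\Theta]^d$ from labels $y=\sum_k\mathrm{ReLU}(w^\star[k]+x[k])$ when each iteration receives a fresh batch of probes $x$ with i.i.d. entries. We study what happens when one dataset is reused. Let $\tau$ be the smaller of the two tail probabilities of a probe entry beyond $\pm\Theta$. For every distribution with $\tau>0$, we show that $O(d/\tau^2)$ samples remove all spurious local minima of the centered loss. With at most an extra factor of order $\log\log(1/\tau)$, gradient descent converges linearly from every starting point.

The order $d/\tau^2$ cannot be improved in general. Take sparse sign probes with $(\log d)/d\le\tau\ll d^{-1/2}$, a constant signal, and $\kappa d/\tau^2$ samples for a small fixed $\kappa$. With high probability, spurious minima exist, and gradient descent from zero with step sizes at most $1/\tau$ keeps a constant relative error forever. On the same example, step size $1/\tau$ with fresh batches reaches inverse-polynomial accuracy from only $O(\tau^{-2}\log^2d)$ samples in total.

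## 1. INTRODUCTION

We consider the additive ReLU model of Oymak and Asif [1]. An unknown embedding $w^\star$ is added to a known probe, and only the sum of the positive entries is observed. Their decoder is projected gradient descent with centered residuals. They prove linear convergence when every step uses a new batch of order $d\log n/\mathcal T^2$ samples, where $\mathcal T$ is the product of the two tail probabilities of a probe entry. They introduce the batches to handle dependence between iterates. We ask how far the sample requirement can be reduced if the batches are removed.

Our first contribution is a guarantee without resampling. Let $\tau\ge\mathcal T$ be the smaller tail probability. With $O(d/\tau^2)$ samples, the centered loss has no spurious local minimum, simultaneously for all signals. Up to an iterated logarithm, the same number gives global linear convergence.

Our main contribution is an example on which this order is sharp. The probes are sparse sign vectors, with $(\log d)/d\le\tau\ll d^{-1/2}$. The population loss has no spurious minima, but at $n=\kappa d/\tau^2$ with $\kappa$ small, the empirical loss does. Gradient descent gets trapped both from zero and from a uniformly random point, for step sizes up to $1/\tau$ and $1/(2\tau)$ respectively. The statement holds for infinitely many iterations.

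Lastly, resampling can make a polynomial difference. Take $\tau=(d\log d)^{-1/2}$ in the example, start from zero, and use step size $1/\tau$. With fresh batches, the algorithm reaches inverse-polynomial accuracy using $O(d\log^3d)$ samples in total. It fails when it reuses $\kappa d^2\log d$ samples.

### 1.1. Related Work

The closest result is Theorem 3.1 of [1], from which we take the model, the algorithm and the idea of correlating the gradient with the parameter error. Guarantees without resampling are known for a single ReLU [2] and for smooth nonconvex losses [3]. ReLU networks can have spurious population minima [4]. Minima caused by sampling a nonsmooth loss are studied in [5, 6]. In [7], bias-only training is described as a sequence of least-squares problems, a structure that we also use.

Reusing data can help in single- and multi-index models [8, 9]. In the other direction, [10, 11] design convex losses on which full-batch gradient descent overfits while one-pass SGD does not. Our separation occurs in a noiseless ReLU model, and its cause is that the training loss itself is not minimized.

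The proofs use Hoeffding's averaging of U-statistics [12], decoupling and nets [13], Cairoli's iteration of Doob's inequality [14], and the martingale for sampling without replacement [15]. Revealing the data only as a deletion process needs it is familiar from the study of cores of random graphs [16]. The standard concentration inequalities can be found in [17].

## 2. PROBLEM STATEMENT

Let $\phi(a)=\max\{0,a\}$ and $f(x;w)=\sum_{k=1}^d\phi(w[k]+x[k])$. The probes $x_1,\dots,x_n\in\mathbb R^d$ have i.i.d. entries distributed as $X$. The labels are $y_i=f(x_i;w^\star)$, where $w^\star\in\mathcal C_\Theta=[-\Theta,\Theta]^d$.

For $g,h\in\mathbb R^n$, let $\bar g$ be the average entry of $g$ and put $\operatorname{cov}(g,h)=n^{-1}g^Th-\bar g\bar h$. With residuals $r(w)_i=f(x_i;w)-y_i$, the centered loss is
$$\hat{\mathcal L}(w)=\tfrac12\operatorname{cov}(r(w),r(w)).$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_S$ for the indicator vector of a set $S$, and $C,c$ for positive absolute constants.

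### 2.1. Algorithm

The centered gradient of [1] has entries
$$\nabla\hat{\mathcal L}(w)[k]=\operatorname{cov}\big((\mathbb 1\{x_i[k]+w[k]\ge0\})_{i\le n},\ r(w)\big).$$
With $\mathcal P$ the projection onto $\mathcal C_\Theta$, the iteration is
$$w_{t+1}=\mathcal P\big(w_t-\mu_t\nabla\hat{\mathcal L}(w_t)\big).\tag{1}$$
Unless fresh batches are specified, all steps use the same $n$ samples.

**Definition 2.1 (Tail parameters)** *Let $\pi(a)=\mathbb P(X+a\ge0)$, and set*
$$\tau=\min\{\pi(-\Theta),1-\pi(\Theta)\},\qquad\mathcal T=\pi(-\Theta)(1-\pi(\Theta)).$$
*Assume $\tau>0$. Write $\mathrm{od}(\alpha)=\alpha/(1-\alpha)$. Let $\ell$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain $\mathrm{od}(\pi(a))$ for some $|a|\le\Theta$.*

Thus $\tau^2\le\mathcal T\le\tau$ and $\ell\le2+2\log_2(1/\tau)$.

**Definition 2.2 (Sparse sign example)** *Let $X$ equal $1$ and $-1$ with probability $\tau$ each, and $0$ otherwise. Let $\Theta=\frac12$ and $w^\star=-\frac14\mathbf 1$. We let $d\to\infty$ with*
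$$\tau\ge(\log d)/d,\qquad\tau\sqrt d\to0.$$

In this example $\mathcal T=\tau^2$ and $\ell=2$.

## 3. MAIN RESULTS

The first theorem applies to every distribution with $\tau>0$.

**Theorem 3.1** *Each of the following holds with probability at least $1-2e^{-d}$.*

*(a) If $n\ge Cd/\tau^2$, then for every $w^\star\in\mathcal C_\Theta$, the only local minimizer of $\hat{\mathcal L}$ on $\mathcal C_\Theta$ is $w^\star$.*

*(b) If $n\ge Cd\log(2\ell)/\tau^2$, then for all $w^\star,w_0\in\mathcal C_\Theta$, all constant step sizes $\mu\in(0,\frac12]$ and all $t$,*
$$\|w_t-w^\star\|^2\le(1-\mu\mathcal T/32)^t\,\|w_0-w^\star\|^2.$$

Up to a constant, the total sample size in (b) is never larger than one batch in [1]. For equal tails it is $Cd\log(2\ell)/\mathcal T$, so the dependence on $1/\mathcal T$ drops from quadratic to essentially linear. On the sparse sign example, both parts require $Cd/\tau^2$ samples. The next theorem shows that only the constant can be improved.

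**Theorem 3.2** *There are absolute constants $s,\kappa_0>0$ with the following property. In the sparse sign example, fix $\kappa\in(0,\kappa_0]$ and let $n=\lfloor\kappa d/\tau^2\rfloor$.*

*(a) With probability $1-o(1)$, $\hat{\mathcal L}$ has a strict local minimizer in the interior of $\mathcal C_\Theta$ with at least $sd$ positive entries.*

*(b) There is $r_0=r_0(\kappa)>0$ such that the following holds. Choose $w_0\in\mathcal C_\Theta$ and step sizes $\mu_t\ge0$ independently of the data. Suppose that either*

- *(i) $\|w_0\|\le r_0\sqrt d$, at least $d/4$ entries of $w_0$ are nonnegative, and all $\mu_t\le1/\tau$; or*
- *(ii) at least $d/4$ entries of $w_0$ are at least $1/8$, and all $\mu_t\le1/(2\tau)$.*

*Then, with probability $1-o(1)$, at least $sd$ coordinates stay nonnegative forever. In particular,*
$$\inf_{t\ge0}\ \|w_t-w^\star\|^2/\|w^\star\|^2\ge s.$$

Case (i) includes $w_0=0$. A uniformly random $w_0$ satisfies the condition in (ii) with probability $1-o(1)$. Both cases include the step size of [1] and those of Theorem 3.1. Fresh batches remove the obstruction.

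**Theorem 3.3** *In the sparse sign example, fix any $w_0\in\mathcal C_\Theta$. Run (1) with $\mu_t=1/\tau$ and a fresh batch of $\bar n=\lceil\tau^{-2}\log d\rceil$ samples at each step. Let $t_0=\lceil10\log d\rceil$. With probability $1-o(1)$,*
$$\|w_t-w^\star\|_\infty\le2^{-(t-t_0)}\qquad\text{for all }t_0\le t\le d.$$

### 3.1. Approach

**Uniform concentration:** By the quantile transform, there are i.i.d. uniform variables $U_{ik}$ on $[0,1]$ such that $x_i[k]+a\ge0$ exactly when $U_{ik}\le\pi(a)$. For $\alpha,\gamma\in[\tau,1-\tau]$, define
$$I_k(\alpha)=(\mathbb 1\{U_{ik}\le\alpha\})_{i\le n},\qquad e_k(\alpha)=\frac{I_k(\alpha)-\alpha\mathbf 1}{\sqrt{\alpha(1-\alpha)}},$$
$$\rho(\alpha,\gamma)=\min\Big\{\frac{\mathrm{od}(\alpha)}{\mathrm{od}(\gamma)},\frac{\mathrm{od}(\gamma)}{\mathrm{od}(\alpha)}\Big\}^{1/2},\qquad\varepsilon_n(z)=\sqrt{\frac zn}+\frac z{n\tau}.$$

The next lemma controls the interactions between coordinates at all activation thresholds at once.

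**Lemma 3.4 (Uniform cross-correlation)** *Fix a finite nonempty set $\Gamma\subset[\tau,1-\tau]$ and let $n\ge2$. With probability at least $1-e^{-d}$, the following holds. For each $k$, let $g_k$ and $g_k'$ be any two vectors from*
$$\{\rho(\alpha,\gamma)e_k(\alpha):\ \alpha\in[\tau,1-\tau],\ \gamma\in\Gamma\}.$$
*Then the matrix $J$ with zero diagonal and off-diagonal entries $\operatorname{cov}(g_k,g_j')$ satisfies $\|J\|\le C\varepsilon_n(d\log(2|\Gamma|))$.*

**Dynamics on the example:** Let $P_{ij}=\mathbb 1\{x_i[j]=1\}$ and $N_{ij}=\mathbb 1\{x_i[j]=-1\}$, with columns $P_j,N_j$. Write $w^+=\max(w,0)$ and $w^-=\min(w,0)$ entrywise. Then
$$r(w)=\sum_jw^+[j](\mathbf 1-N_j)+\sum_j\big(w^-[j]+\tfrac14\big)P_j.\tag{2}$$
Put $\nu=\tau(1-\tau)$ and define $d\times d$ matrices by
$$(\mathrm{Id}+E^{00})_{kj}=\frac{\operatorname{cov}(N_k,N_j)}\nu,\qquad(\mathrm{Id}+E^{11})_{kj}=\frac{\operatorname{cov}(P_k,P_j)}\nu,$$
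$$E^{01}_{kj}=E^{10}_{jk}=-\frac{\operatorname{cov}(N_k,P_j)}\nu.$$
Let $S=\{k:w[k]\ge0\}$ be the set of coordinates with the wrong sign. By (2),
$$\nabla\hat{\mathcal L}(w)=\nu\big(w+\tfrac14\mathbf 1_{S^c}+\xi\big),\qquad\xi[k]=\big(E^{a0}w^++E^{a1}(w^-+\tfrac14\mathbf 1)\big)[k],\tag{3}$$
where $a=0$ for $k\in S$ and $a=1$ otherwise.

A wrong coordinate is therefore attracted to a point near zero, and $\xi[k]$ decides whether it crosses. The leading part of $-4\xi[k]$ is
$$W_k(S):=-(E^{01}\mathbf 1_S)[k].$$
For a fixed $S\ni k$, this quantity has mean about $-\tau$ and standard deviation about $\sqrt{|S|/n}$. For $|S|\asymp d$, the two balance at $n\asymp d/\tau^2$.

**Surviving coordinates:** Each escape from $S$ changes every $W_k(S)$ and may cause further escapes. To control this cascade, we use the fact that (2) depends on the columns $P_j$, $j\in S$, only through their sum.

Call a chain $[d]=S_0\supset S_1\supset\cdots$, with $S_{l+1}=S_l\setminus\{j_l\}$, *admissible* if $j_l$ is a function of $N$, the row sums $P\mathbf 1$, and the columns $P_{j_0},\dots,P_{j_{l-1}}$.

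**Lemma 3.5 (Survivors)** *There are absolute constants $s,\kappa_0>0$ with the following property. In the setting of Theorem 3.2, let $m=\lceil sd\rceil$. Fix an admissible deletion rule and a set $K_0\subset[d]$ with $|K_0|\ge d/4$. With probability $1-o(1)$, uniformly in these choices, there is $K\subset K_0$ with $|K|>2m$ such that*
$$W_k(S_l)\ge\tau\qquad\text{for all }k\in K\text{ and }0\le l\le d-m.$$

The proof stops one martingale for each coordinate. The sum of these martingales is nearly conserved, and it is too large to be carried by $2m$ coordinates.

## 4. PROOFS

### 4.1. Proof of Lemma 3.4

**Fixed thresholds:** Fix $A\subset[d]$, levels $\gamma_k\in[\tau,1-\tau]$, and $v\in\mathbb R^d$ with $\|v_A\|,\|v_{A^c}\|\le1$. Let
$$Z=\operatorname{cov}\Big(\sum_{k\in A}v_ke_k(\gamma_k),\ \sum_{k\notin A}v_ke_k(\gamma_k)\Big).$$
We claim that
$$\mathbb Ee^{\lambda Z}\le e^{C\lambda^2/n}\quad(|\lambda|\le cn\tau),\qquad\text{and hence}\qquad\mathbb P(|Z|>C\varepsilon_n(z))\le2e^{-z}.\tag{4}$$

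Let $\Delta$ be the first entry minus the second entry of the first sum in $Z$, and define $\Delta'$ likewise for the second sum. These variables are independent. Each is a sum of independent symmetric terms, whose sum of squares is at most $4/\tau$ and has mean at most $2$. Khintchine's inequality gives
$$\mathbb E|\Delta|^p\le2p^{p/2}(4/\tau)^{p/2-1},\qquad p\ge2,$$
and the same bound for $\Delta'$. Expanding the exponential yields $\mathbb Ee^{\lambda\Delta\Delta'}\le e^{C\lambda^2}$ for $|\lambda|\le c\tau$.

Now $\operatorname{cov}(g,h)=(2n^2)^{-1}\sum_{i\ne i'}(g_i-g_{i'})(h_i-h_{i'})$. So $Z$ is $(n-1)/(2n)$ times an average, over pairings of the rows, of means of $\lfloor n/2\rfloor$ independent copies of $\Delta\Delta'$. Jensen's inequality proves (4).

**All thresholds:** For each $k$, fix $\gamma_k\in\Gamma$ and one of the intervals $[\tau,\gamma_k]$ and $[\gamma_k,1-\tau]$. Let $\alpha_k$ range over that interval. Define $Z(\alpha)$ by replacing each $e_k(\gamma_k)$ in $Z$ with $\rho(\alpha_k,\gamma_k)e_k(\alpha_k)$.

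On the first interval, this vector is a fixed multiple of $(I_k(\alpha_k)-\alpha_k\mathbf 1)/(1-\alpha_k)$. On the second, it is a fixed multiple of $(I_k(\alpha_k)-\alpha_k\mathbf 1)/\alpha_k$. In both cases it is a martingale as $\alpha_k$ moves toward $\gamma_k$.

Conditionally on the other columns, the supremum of $e^{\lambda Z(\alpha)/2}$ over any of the other thresholds is thus a nonnegative submartingale in $\alpha_k$. Applying Doob's $L^2$ inequality once for each column gives
$$\mathbb E\sup_\alpha e^{\lambda Z(\alpha)}\le4^d\,\mathbb Ee^{\lambda Z}.$$
Here one first uses finite grids and then passes to the limit by right-continuity. By (4), $\sup_\alpha Z(\alpha)\le C\varepsilon_n(z)$ except with probability $4^de^{-z}$.

Take a union bound over the $2^d$ sets $A$, the $(2|\Gamma|)^d$ choices of intervals, and at most $9^d$ pairs $(v_A,v_{A^c})$ from $\frac14$-nets of the two unit spheres. With $z=d\log(144e|\Gamma|)$, this bounds the norm of every $A\times A^c$ block of every $J$. Finally, $J$ is four times the average of these blocks, padded with zeros, over all $A$. ∎

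### 4.2. Proof of Theorem 3.1

Put $\chi(\alpha,\beta)=\min(\alpha,\beta)(1-\max(\alpha,\beta))$. Apply Chernoff's bound at the levels $2^j\tau$ and $1-2^j\tau$. Except with probability $2d\sum_{j\ge0}e^{-2^jn\tau/8}\le e^{-d}$, we get
$$\overline{I_k(\alpha)}\ge\alpha/4,\qquad1-\overline{I_k(\alpha)}\ge(1-\alpha)/4$$
for all $k$ and all $\alpha\in[\tau,1-\tau]$. The indicators in one column are nested, so their empirical covariance equals $\chi$ evaluated at their averages. Hence
$$\chi(\alpha,\beta)/16\le\operatorname{cov}(I_k(\alpha),I_k(\beta))\le1/4.\tag{5}$$
For $u=w-w^\star$ and $\beta_k(\theta)=\pi(w^\star[k]+\theta u[k])$, we also have
$$r(w)=\sum_ju[j]\int_0^1I_j(\beta_j(\theta))\,d\theta.\tag{6}$$

**Part (a):** Apply Lemma 3.4 with $\Gamma=\{\tau,1-\tau\}$. The sample size makes its bound at most $\tau/32$. Up to additive constants, the vectors that it covers are
$$\sqrt{\mathrm{od}(\tau)}\,I_k(\alpha)/\alpha\qquad\text{and}\qquad\sqrt{\mathrm{od}(\tau)}\,I_k(\alpha)/(1-\alpha).$$

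Suppose $u\ne0$, and ignore the coordinates where $u[k]=0$. Let $\alpha_k$ and $I_k^*$ be the limits of $\beta_k(\theta)$ and $I_k(\beta_k(\theta))$ as $\theta\uparrow1$. Both (5) and the lemma's bound pass to these limits. Set
$$(a_k,b_k(\theta))=\begin{cases}(\alpha_k,\ 1-\beta_k(\theta)),&u[k]<0,\\(1-\alpha_k,\ \beta_k(\theta)),&u[k]>0.\end{cases}$$
Then $a_kb_k(\theta)=\chi(\alpha_k,\beta_k(\theta))$ for $\theta<1$.

Let $v_k=u[k]\int_0^1b_k(\theta)\,d\theta$, and draw independent $\theta_k\in[0,1]$ with densities proportional to $b_k$. The direction $(-v_k/a_k)_k$ moves each coordinate toward $w^\star$, so it is feasible. By (6), the one-sided derivative of $\hat{\mathcal L}$ in this direction is $-\mathbb E_\theta\,v^TGv$, where
$$G_{kj}=\operatorname{cov}\big(I_k^*/a_k,\ I_j(\beta_j(\theta_j))/b_j(\theta_j)\big).$$
The diagonal entries of $G$ are at least $1/16$. Its off-diagonal part has norm at most $\tau/(32\,\mathrm{od}(\tau))\le1/32$. The derivative is therefore negative, and $w$ is not a local minimizer.

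**Part (b):** Let $\Gamma$ contain one value of $\pi$ for each of the $\ell$ intervals in Definition 2.1. Every $\alpha\in\pi([-\Theta,\Theta])$ then has $\rho(\alpha,\gamma)\ge2^{-1/2}$ for some $\gamma\in\Gamma$. By Lemma 3.4, for all such levels $\alpha_k,\beta_j$, the matrix $J$ with zero diagonal and entries $\operatorname{cov}(e_k(\alpha_k),e_j(\beta_j))$ has norm at most $\tau/32$.

Now take $\alpha_k=\pi(w[k])$. By (6), $\nabla\hat{\mathcal L}(w)=\int_0^1H_\theta u\,d\theta$, where
$$H_\theta=\operatorname{diag}(\hat\chi_k)+V_\alpha JV_\beta.$$
Here $\beta_k=\beta_k(\theta)$, $\hat\chi_k=\operatorname{cov}(I_k(\alpha_k),I_k(\beta_k))$, and $V_\alpha=\operatorname{diag}\big(\sqrt{\alpha_k(1-\alpha_k)}\big)$.

Let $\mathcal Q=\sum_k\hat\chi_ku[k]^2$. By (5), $\mathcal Q\ge\mathcal T\|u\|^2/16$. For levels in $[\tau,1-\tau]$, both $\alpha(1-\alpha)$ and $\beta(1-\beta)$ are at most $\chi(\alpha,\beta)/\tau$. Thus $\|V_\alpha u\|^2$ and $\|V_\beta u\|^2$ are at most $16\mathcal Q/\tau$. It follows that
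$$u^TH_\theta u\ge\mathcal Q/2,\qquad\|H_\theta u\|^2\le\mathcal Q/2+\tau\mathcal Q/128\le2u^TH_\theta u.$$
Integrating over $\theta$ and using Jensen's inequality,
$$u^T\nabla\hat{\mathcal L}(w)\ge\mathcal T\|u\|^2/32,\qquad\|\nabla\hat{\mathcal L}(w)\|^2\le2u^T\nabla\hat{\mathcal L}(w).$$
For $\mu\le\frac12$, these give $\|u-\mu\nabla\hat{\mathcal L}(w)\|^2\le(1-\mu\mathcal T/32)\|u\|^2$. Projection does not increase the distance to $w^\star$. ∎

### 4.3. Proof of Lemma 3.5

In this subsection and the next, $O(\cdot)$ and $o(\cdot)$ may depend on $\kappa$ and $s$. Put
$$\delta=\sqrt{d/n},\qquad q=10d\tau,\qquad Q_i(S)=\sum_{j\in S}N_{ij},\qquad\tilde N_{ik}=N_{ik}-\bar N_k.$$
Note that $\tau/\sqrt\kappa\le\delta=O(\tau)$.

Since $d\tau\ge\log d$ and $n\le d^3$, Chernoff's bound gives, with probability $1-o(1)$,
$$Q_i([d])\le q,\qquad\bar N_k,\ \bar P_k=\tau(1+O(\tau))\qquad\text{for all }i,k.\tag{7}$$
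So the diagonal entries of the matrices $E^{ab}$ are $O(\tau)$. Lemma 3.4 with $\Gamma=\{\tau,1-\tau\}$ bounds their off-diagonal parts. Hence, for a constant $B=B(\kappa)$, with probability $1-o(1)$,
$$\|E^{ab}\|\le B\tau,\qquad a,b\in\{0,1\}.\tag{8}$$

Condition on an $N$ that satisfies the parts of (7) and (8) involving only $N$. Then $\sum_k|\tilde N_{ik}|\le2q$ for each $i$. The entries $P_{ij}$ with $N_{ij}=0$ are independent Bernoulli variables with mean $\tau'=\tau/(1-\tau)$. For $|S|\ge m$, define
$$p_i(S)=\frac{\sum_{j\in S}P_{ij}}{|S|-Q_i(S)},\qquad M_k(S)=\frac\delta\nu\sum_i\tilde N_{ik}\,p_i(S).$$
The denominators are at least $m/2$ for large $d$. Since $\sum_i\tilde N_{ik}=0$, we may replace $p_i$ by $p_i-\tau'$ in $M_k$. Directly from the definitions,
$$W_k(S)=\frac{|S|}d\,\delta M_k(S)-D_k(S),\qquad D_k(S)=\frac1{n\nu}\sum_i\tilde N_{ik}Q_i(S)p_i(S).\tag{9}$$
For fixed $S$ and $v\in\mathbb R^n$, Bernstein's inequality gives, with probability at least $1-e^{-z}$,
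$$\sum_iv_i(p_i(S)-\tau')\le C\Big(\|v\|\sqrt{\tau z/m}+\|v\|_\infty z/m\Big).\tag{10}$$

**Step 1: The correction $D_k$ is small.** The mean of $D_k(S)$ is
$$\tau'\big((\mathrm{Id}+E^{00})\mathbf 1_S\big)[k]\le\tau'(1+B\tau\sqrt d)=(1+o(1))\tau.$$
Use (10) with $z=2d$ and $v_i=\tilde N_{ik}Q_i(S)$. Here $\|v\|^2\le2q^2n\tau$ and $\|v\|_\infty\le q$. The resulting bound on the deviation of $D_k(S)$ is
$$O\big(q/\sqrt n+q/(n\tau)\big)=O(\tau^2\sqrt d)=o(\tau).$$
A union bound gives, with probability $1-o(1)$,
$$D_k(S)\le2\tau\qquad\text{for all }k\text{ and all }|S|\ge m.\tag{11}$$

**Step 2: Few coordinates carry little mass.** Let $|S|=m$ and $|A|\le2m$. There are at most $(e/s)^{3m}$ such pairs. For $v_i=\sum_{k\in A}\tilde N_{ik}$, we have $\|v\|_\infty\le2q$ and, for large $d$,
$$\|v\|^2=n\nu\,\mathbf 1_A^T(\mathrm{Id}+E^{00})\mathbf 1_A\le4n\tau m.$$
By (10) with $z=4m\log(e/s)$, with probability $1-o(1)$ all such pairs satisfy
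$$\sum_{k\in A}M_k(S)\le Cd\sqrt{s\log(e/s)}+o(d).$$
The constant $C$ is absolute. Fix $s$ small enough that this implies
$$\sum_{k\in A}M_k(S)<d/24\qquad\text{whenever }|S|=m,\ |A|\le2m.\tag{12}$$

**Step 3: The initial mass is large.** The variable $M_k([d])$ is a sum of independent centered terms of size $O(1/d)$. Its variance is
$$\frac{\delta^2}{\nu^2}\sum_i\tilde N_{ik}^2\,\frac{\tau'(1-\tau')}{d-Q_i([d])}=1+o(1).$$
By the central limit theorem and uniform integrability, its positive part has mean $(2\pi)^{-1/2}+o(1)$, uniformly in $k$ and $N$. Thus
$$Y_0=\sum_{k\in K_0}\max\{M_k([d]),0\}$$
has mean at least $0.09d$ for large $d$.

The sum $Y_0$ is $(2q\delta/\nu)$-Lipschitz in each of the independent variables $p_i([d])$. By the Efron–Stein inequality,
$$\operatorname{Var}Y_0\le(2q\delta/\nu)^2\cdot O(n\tau/d)=O(d^2\tau)=o(d^2).$$
Hence $Y_0\ge d/12$ with probability $1-o(1)$.

**Step 4: The mass is nearly conserved.** Let $\mathcal F_l$ be generated by $N$, $P\mathbf 1$ and the first $l$ deleted columns of $P$. By admissibility, these data determine $j_0,\dots,j_l$. Conditioning on $\mathcal F_l$ therefore fixes only the deleted columns and the row sums of $P$.

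Given $\mathcal F_l$, the rows are independent. In row $i$, the remaining ones are placed uniformly among the positions $j\in S_l$ with $N_{ij}=0$. Deleting $j_l$ leaves $p_i$ unchanged if $N_{ij_l}=1$, and is otherwise one draw without replacement. So each $p_i(S_l)$, $l\le d-m$, is a martingale. The increments are conditionally independent across rows, and each has second moment at most $C\tau/m^2$.

Let $K_1=\{k\in K_0:M_k([d])>0\}$, which is $\mathcal F_0$-measurable. Let $\sigma_k$ be the first $l\le d-m$ with $M_k(S_l)<1/48$, or $\infty$ if there is none. Then
$$Y_l=\sum_{k\in K_1}M_k(S_{\min(l,\sigma_k)})$$
is a martingale starting at $Y_0$. Each increment is a combination of the increments of the $p_i$, with predictable coefficients bounded by $2q\delta/\nu$. Consequently,
$$\mathbb E(Y_{d-m}-Y_0)^2\le(2q\delta/\nu)^2\,nd\cdot C\tau/m^2=O(d^2\tau)=o(d^2).$$
So $Y_{d-m}\ge d/16$ with probability $1-o(1)$.

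Let $K=\{k\in K_1:\sigma_k=\infty\}$. The stopped coordinates contribute at most $d/48$ to $Y_{d-m}$, so
$$\sum_{k\in K}M_k(S_{d-m})\ge d/24.$$
By (12), $|K|>2m$. For $k\in K$, equations (9) and (11) give $W_k(S_l)\ge s\delta/48-2\tau$. This is at least $\tau$ when $\kappa\le\kappa_0:=(s/144)^2$. ∎

### 4.4. Proof of Theorem 3.2

In each part we define an admissible rule, and then work on the event that (8) and the conclusion of Lemma 3.5 hold.

**Part (a):** For $S\subset[d]$, replace $w^+$ and $w^-$ in (2) by the restrictions of $w$ to $S$ and $S^c$. The resulting centered loss $\hat{\mathcal L}_S$ is a convex quadratic on $\mathbb R^d$. Let $w^S$ be its minimizer of least norm. It depends only on $N$, $P\mathbf 1$ and the columns $P_j$ with $j\notin S$.

By (3) and (8), the Hessian of $\hat{\mathcal L}_S$ is positive definite and $w^S=-\frac14\mathbf 1_{S^c}-\xi$, where $\|\xi\|\le CB\tau(\sqrt d+\|\xi\|)$. Thus $\|\xi\|=O(\tau\sqrt d)=o(1)$. Substituting once more in (3),
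$$w^S[k]=\tfrac14W_k(S)+O(\tau^2\sqrt d)=\tfrac14W_k(S)+o(\tau),\qquad k\in S.$$

Start from $S=[d]$ and repeatedly delete the least $k\in S$ with $w^S[k]\le0$. Let $S^*$ be the first set with no such index, and complete the chain in index order. This rule is admissible. Apply Lemma 3.5 with $K_0=[d]$.

As long as $K\subset S$, we have $|S|>2m$, so $w^S[k]>0$ for all $k\in K$. By induction, $K\subset S^*$. The point $w^{S^*}$ is positive on $S^*$, negative elsewhere, and interior to $\mathcal C_\Theta$. Near it, $\hat{\mathcal L}=\hat{\mathcal L}_{S^*}$, so it is a strict local minimizer.

**Part (b):** Condition on $w_0$ and the step sizes. Delete coordinates in the order in which they first become negative, starting at time zero and breaking ties by index. If no further coordinate ever becomes negative, complete the chain in index order.

By (2), one can compute $w_{t+1}$ from $w_t$, $N$, $P\mathbf 1$ and the columns $P_j$ with $w_t[j]<0$. So this rule is admissible. Let $K_0$ consist of the nonnegative coordinates of $w_0$ in case (i), and of those that are at least $1/8$ in case (ii). Take $K$ from Lemma 3.5.

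Put $S(t)=\{k:w_t[k]\ge0\}$ and $\eta_t=\nu\mu_t\in[0,1]$. By (8), the vector $\xi_t$ in (3) satisfies $\|\xi_t\|=O(\tau\sqrt d)=o(1)$, uniformly in $t$. Therefore
$$w_{t+1}=(1-\eta_t)w_t+\eta_t\big(-\tfrac14\mathbf 1_{S(t)^c}-\xi_t\big),\tag{13}$$
because the right side already lies in $\mathcal C_\Theta$. In particular, negative coordinates stay negative, and each $S(t)$ belongs to the chain.

Define
$$\lambda_t=\prod_{i<t}(1-\eta_i),\qquad\omega_{i,t}=\eta_i\prod_{i<i'<t}(1-\eta_{i'}),$$
so that $\lambda_t+\sum_{i<t}\omega_{i,t}=1$. With entrywise absolute values, put
$$h_t=\lambda_t\mathbf 1+\sum_{i<t}\omega_{i,t}\mathbf 1_{S(i)},\qquad z_t=\sum_{i<t}\omega_{i,t}|\xi_i|.$$
Then $\|z_t\|=O(\tau\sqrt d)$, and unrolling (13) gives
$$w_t+\tfrac14\mathbf 1=\lambda_tw_0+\tfrac14h_t-\sum_{i<t}\omega_{i,t}\xi_i.\tag{14}$$
We claim that, entrywise,
$$|w_t^+-\lambda_tw_0^+|\le z_t,\qquad\big|w_t^-+\tfrac14\mathbf 1-\lambda_tw_0^--\tfrac14h_t\big|\le2z_t.\tag{15}$$

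For $j\in S(t)$, the first bound follows from (14), since $h_t[j]=1$. For $j\notin S(0)$, its left side is zero. Otherwise, let $t'\le t$ be the first time that coordinate $j$ is negative. Then $h_{t'}[j]=1$, so (14) gives $\lambda_{t'}w_0[j]\le z_{t'}[j]$. This inequality persists, because $\lambda_{i+1}=(1-\eta_i)\lambda_i$ and $z_{i+1}\ge(1-\eta_i)z_i$. This proves the first bound. The second follows from the first and (14).

Let $g=E^{00}w_0^++E^{01}w_0^-$, so $\|g\|\le2B\tau\|w_0\|$. Since $|K|>2m$, there is $K'\subset K$ with $|K'|\ge m$ on which
$$|g[k]|\le\Lambda\tau,\qquad\Lambda=2B\|w_0\|/\sqrt m.$$

We prove by induction that $K'\subset S(t)$ for all $t$. This holds at $t=0$. Suppose it holds for all $i<t$. Each such $h_i$ is a convex combination of indicators of sets in the chain of size at least $m$. Substituting (15) in (3) and applying Lemma 3.5 gives, for $k\in K'$ and $i<t$,
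$$-\xi_i[k]\ge\tau/4-\lambda_i|g[k]|-O(\tau^2\sqrt d)\ge\tau(1/5-\Lambda\lambda_i).$$
By (14),
$$w_t[k]\ge\lambda_tw_0[k]+\tau\sum_{i<t}\omega_{i,t}(1/5-\Lambda\lambda_i).\tag{16}$$

In case (i), take $r_0=\sqrt s/(10B)$. Then $\Lambda\le1/5$, and the right side of (16) is nonnegative.

In case (ii), $\Lambda=O(1)$ and $\eta_i\le\frac12$, so $\omega_{i,t}\lambda_i\le2\eta_i\lambda_t$. Only times with $\Lambda\lambda_i>1/5$ contribute negatively to (16). Since $\lambda_i\le\exp(-\sum_{i'<i}\eta_{i'})$, the sum of $\eta_i$ over these times is $O(1)$. Hence $w_t[k]\ge\lambda_t(1/8-O(\tau))\ge0$.

This completes the induction. Each coordinate in $K'$ has error at least $1/4$, and $\|w^\star\|^2=d/16$. ∎

### 4.5. Proof of Theorem 3.3

Identity (3) holds for each batch, and the current iterate is independent of that batch. For a fixed vector $v$, apply (4) with $A=\{k\}$ and $z=10\log d$. It bounds the off-diagonal contribution to $(E^{ab}v)[k]$ by $C\tau\|v\|\le C\tau\sqrt d\,\|v\|_\infty$. By Chernoff's bound, each diagonal entry is $O(\sqrt\tau)$ except with probability $O(d^{-10})$. Thus, with probability $1-o(1)$,
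$$\|\xi_t\|_\infty\le o(1)\big(\|w_t^+\|_\infty+\|w_t^-+\tfrac14\mathbf 1\|_\infty\big)\qquad\text{for all }t\le d.$$

On this event, (13) holds with $\eta_t=1-\tau$. Negative coordinates stay negative, and from time $1$ all coordinates are at most $1/8$. Once all coordinates are negative, each step at least halves $\|w_t-w^\star\|_\infty$. It remains to show that all are negative by time $t_0$.

Condition on a current iterate $w$ with $0\le w[k]\le1/8$. By (2),
$$\nabla\hat{\mathcal L}(w)[k]=\bar N_k\big(w[k]+\tfrac14\bar P_k-\bar N_kw[k]\big)+Z,\qquad Z=-\frac1{\bar n}\sum_i\sum_{j\ne k}\tilde N_{ik}\zeta_{ij},$$
where $\zeta_{ij}$ is $-w^+[j]N_{ij}+(w^-[j]+\frac14)P_{ij}$ minus its mean.

With probability $\frac12-o(1)$, column $k$ satisfies $\tau\le\bar N_k\le1.2\tau$ and $\bar P_k\ge0.8\tau$. The first term then exceeds $\tau w[k]$. Condition on such a column.

The summands of $Z$ are independent and centered. Moreover, $\zeta_{ij}^2\le C\operatorname{Var}(\zeta_{ij})/\tau$ and $\sum_i\tilde N_{ik}^2\ge\bar n\tau/2$. So either $Z=0$, or the square of each summand is at most $C/(\bar n\tau^2)=o(1)$ times $\operatorname{Var}Z$. By the Berry–Esseen theorem, $\mathbb P(Z\ge0)\ge\frac12-o(1)$, uniformly in $w$.

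Hence $w[k]-\nabla\hat{\mathcal L}(w)[k]/\tau<0$ with conditional probability at least $1/5$. The probability that some coordinate stays in $[0,1/8]$ at all times $1,\dots,t_0$ is at most $d(4/5)^{t_0-1}=o(1)$. ∎

## 5. CONCLUSIONS

In the worst case over probe distributions, order $d/\tau^2$ samples suffice to remove the spurious minima of the centered loss, and for $(\log d)/d\le\tau\ll d^{-1/2}$ this order is sharp. On sparse sign probes in that range, the same order governs the convergence of gradient descent without resampling, for the step sizes considered. Fresh batches save a factor of order $d/\log^2d$ on that example.

The lower bound does not cover constant $\tau$, step sizes above $1/\tau$, or the uncentered loss. We also leave open whether the factor $\log(2\ell)$ in Theorem 3.1(b) is needed.
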